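# Exact randomized Cholesky QR factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized Cholesky QR factorization of an $m\times n$ matrix $X$ has a small backward error, but the range of its Q factor is guaranteed only up to an angle proportional to $\mathrm{cond}(X)$. This article shows that the error in the range can be removed altogether, without raising the precision of the dominant step. For every full-rank integer matrix with column norms at most $2^b$, we compute a well-conditioned basis whose first $j$ columns span *exactly* the first $j$ columns of $X$, for every $j$. The dominant step is one triangular product, carried out on words of $b+\frac32\log_2n+7$ bits that are allowed to overflow. One further Cholesky QR gives the true Q and R factors with a small *forward* error. No precision or operation count depends on $\mathrm{cond}(X)$, which can be as large as $2^{\Omega(nb)}$. A second algorithm attains forward error $2^{-t}$ in $(mn^{\omega-1}(b+t))^{1+o(1)}$ bit operations, where $\omega$ is the matrix multiplication exponent. For $t=O(b)$, this improves the worst-case cost of a multi-precision QR factorization by a factor of $n$.

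**Keywords:** QR factorization, sketching, Cholesky, forward error, modular arithmetic, multi-precision arithmetic, bit complexity.

## 1. Introduction

The subject of this article is the accuracy with which the thin factorization $X=QR$ of a stored matrix can be computed. Here $Q$ has orthonormal columns and $R$ is upper triangular with positive diagonal. These factors determine least-squares residuals, leverage scores, angles between subspaces and volumes. A small residual $X-\widehat Q\widehat R$ does not ensure that any of these quantities is accurate.

We take $X\in\mathbb Z^{m\times n}$ with column norms at most $2^b$, where $b\ge1$. Column scaling does not change $Q$, so this covers fixed-point and floating-point data. In the latter case $b$ is about the mantissa length, plus the spread of exponents within a column, plus $\frac12\log_2m$.

### 1.1 Randomized Cholesky QR

The RCholeskyQR algorithm analyzed by Balabanov [1] forms a sketch $\Theta X$, computes its triangular factor, and divides $X$ by that factor with $mn^2$ flops. By doing the minor operations more accurately, he proves stability for a working unit roundoff
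$$u\le0.01\,n^{-3/2}\kappa^{-1},$$
where $\kappa$ is the condition number of the column-normalized $X$ [1, Theorem 5.2]. This condition is free of $m$. His rank-revealing variant also removes $\kappa$ from the condition, by discarding columns. However, both variants factor a perturbation of $X$.

No bound on such a perturbation can control the range. Let $U$ be upper bidiagonal with diagonal entries $1$ and superdiagonal entries $-2^{b-1}$, and let $X$ be $U$ with a zero row appended. Change the first entry of that row to $u$. Since the first row of $U^{-1}$ ends with $2^{(n-1)(b-1)}$, the range turns by an angle with tangent at least $u\,2^{(n-1)(b-1)}$. Thus backward stability certifies the Q factor only in a precision of order $nb$ bits.

This suggests a question. *Can the dominant step use words about as long as the data, for every $\kappa$, and still produce the true range of $X$?*

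### 1.2 Exact randomized Cholesky QR

We answer this question affirmatively with two algorithms.

The first, ERCholeskyQR, obtains from the sketch an upper triangular *integer* matrix $W$ such that $Y=XW$ is well-conditioned. The entries of $W$ may have order $nb$ bits. Those of $Y$ have only $b+O(\log n)$ bits, so only that many trailing bits of $W$ are needed. We compute these bits with $O(kn^2)$ operations on short integers, where $k$ is the number of rows of the sketch. The product $XW$ then takes $mn^2$ word operations and has no error (Theorem 5.2). A final Cholesky QR gives every row of $Q$ and every diagonal entry of $R$ to high relative accuracy (Theorem 5.4).

The second, GRCholeskyQR, splits the sketch into $O(\log n)$ factors whose ranks halve while their precisions double. It computes $Q$ and $R$ with a small forward error at essentially the bit cost of forming $X^TX$ by fast matrix multiplication (Theorem 5.9).

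**Related work.** Sketched Cholesky QR appears in [2, 3]. Later analyses and variants [4–8] bound the residual or the loss of orthogonality, and either restrict $\kappa$ or truncate. Forward accuracy can be obtained by running a stable fast QR factorization [9] with about $t+\log_2\kappa$ bits. In the worst case this costs about $mn^{\omega-1}(t+nb)$ bit operations, the best previous bound in terms of $\omega$ that we know. Ogita's inverse QR factorization [10] also uses a precision that grows with $\log\kappa$.

The closest earlier work is Clarkson's determinant algorithm [11], analyzed further in [12]. It alternates exact integer reorthogonalization with scaling, and bounds the number of steps through the determinant. We use both ideas. Clarkson's algorithm needs $\Theta(n)$ extra bits per word. We reduce this to $O(\log n)$ by rounding against the original columns with a step of Dixon's $p$-adic lifting [13]. Evaluating a small inner product modulo a small number is a device of Emiris, Pan and Yu [14]. Nearly orthogonal sublattices obtained by rounding occur in Ajtai's work [15].

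The second algorithm relies on exact linear algebra of Birmpilis, Labahn and Storjohann [16], which builds on high-order lifting [17]. Those results treat a single nonsingular matrix, whereas a QR factorization involves all $n$ leading blocks of columns. We also borrow random low-rank regularization [18, 19], Cholesky factorization of low-rank updates [20], and hierarchical matrix representations [21].

Section 2 describes the random choices. Sections 3 and 4 present the algorithms, and Section 5 analyzes them. Section 6 concludes.

### 1.3 Preliminaries

We write $A_{(j)}$ for a column of $A$, $A_{(1:j)}$ for its first $j$ columns, and $A_{(i,:)}$ for a row. The norm $\|\cdot\|$ is Euclidean or spectral. Computed approximations carry a hat. The entrywise residue of $A$ modulo $M$ in $[-M/2,M/2)$ is $[A]_M$.

An *integer operation* is an addition, multiplication, division with remainder, integer square root or modular inversion. Floating-point arithmetic follows the standard model, with unlimited exponent range. Unless stated otherwise, $X$ has rank $n$.

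## 2. Random sketching technique

We keep sketches integral by leaving out their normalization.

**Definition 2.1.** A matrix $\Theta\in\mathbb Z^{k\times m}$ is an $\varepsilon$-embedding for $X$ with scale $\alpha\ge1$ if, for all $x$,
$$(1-\varepsilon)\|Xx\|^2\le\alpha^{-2}\|\Theta Xx\|^2\le(1+\varepsilon)\|Xx\|^2 .$$

Take $\varepsilon=\frac12$ and $\alpha=\sqrt k$. A random sign matrix with $k=O(n+\log\frac1\delta)$ rows has this property with probability at least $1-\delta$. So does a subsampled randomized Hadamard transform with $k=O((n+\log\frac m\delta)\log\frac n\delta)$ rows [1, Section 2]. The latter is applied to $X$ exactly with $O(mn\log m)$ additions.

We also need a prime that preserves the linear dependencies of the sketch.

**Lemma 2.2.** *Let $P\in\mathbb Z^{k\times n}$ have column norms at most $\beta\ge2$. Draw $p$ uniformly from a set of at least $\delta^{-1}n\log_2\beta$ odd primes. With probability at least $1-\delta$, every $P_{(1:j)}$ has the same rank modulo $p$ as over $\mathbb Q$.*

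*Proof.* Select the columns at which the rank increases, and fix a nonzero maximal minor of them. By Hadamard's inequality it has at most $n\log_2\beta$ prime divisors. For any other prime these columns remain independent. Reduction modulo $p$ cannot increase a rank. ∎

Primes of $O(\log(\delta^{-1}n\log\beta))$ bits suffice. The second algorithm uses square sketches, for which a polynomial distortion is enough.

**Lemma 2.3.** *Let $\Pi\in\mathbb R^{N\times d}$ have orthonormal columns, let $C\in\mathbb R^{d\times d}$ be fixed, and let $U$ be uniform on $\{1,\dots,\gamma\}^{N\times d}$. Then $\sigma_{\min}(C+\Pi^TU)\ge1/(2N)$ with probability at least $1-d/\gamma$.*

*Proof.* Fix all columns of $C+\Pi^TU$ but one, and take a unit vector $y$ orthogonal to them. Some entry of $\Pi y$ has modulus at least $N^{-1/2}$. Fix the other entries of the free column of $U$. At most one value of the remaining entry makes the inner product of the free column with $y$ smaller than $N^{-1/2}/2$ in modulus.

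Hence, with the stated probability, every column is at distance at least $N^{-1/2}/2$ from the span of the others. This gives $\sigma_{\min}\ge(Nd)^{-1/2}/2$. ∎

## 3. Exact randomized Cholesky QR

### 3.1 Orthogonalization of the sketch

Let $P\in\mathbb Z^{k\times n}$ have column norms at most $\beta$ and rank $n$ modulo an odd prime $p$. Let $M$ be a power of $p$. Gaussian elimination gives an integer matrix $K$ with $KP\equiv I\pmod M$. For a vector $v=Pc$ with $c\in\mathbb Z^n$, define
$$\mathrm{div}(v)=\frac{v-P[Kv]_M}{M}.$$
Since $Kv\equiv c\pmod M$, we have
$$\mathrm{div}(v)=P\,\mathrm{round}(c/M),\qquad \|\mathrm{div}(v)-v/M\|\le\tfrac12n\beta. \tag{3.1}$$

Thus $\mathrm{div}$ rounds the coefficients of $v/M$ to integers without knowing them, and zero coefficients stay zero. Since $M$ is odd, the new coefficients can be found modulo $2^w$ from the old ones, as $M^{-1}(c-[Kv]_M)$.

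> **Algorithm 1** (IntegerQR)
>
> **Input:** $P$ and $p$ as above; positive integers $\lambda$ and $w$.
>
> **Output:** $S=PW$ and $[W]_{2^w}$.
>
> 1. $\beta\leftarrow\lceil\max_j\|P_{(j)}\|\rceil$ and $\mu\leftarrow\max(\lambda,8n^2\beta)$.
> 2. Let $M$ be the least power of $p$ with $M\ge\mu^4$, and compute $K$.
>
> For $j=1,\dots,n$:
>
> 3. $v\leftarrow P_{(j)}$.
> 4. While $\|v\|<\mu^2$, set $z_i\leftarrow\mathrm{round}(M\mu\,h_i^Tv/\|h_i\|^2)$ for $i<j$, and $v\leftarrow\mu v-\mathrm{div}\big(\sum_{i<j}z_ih_i\big)$.
> 5. $h_j\leftarrow v$, $\ g_j\leftarrow\lfloor M\lambda/\|h_j\|\rfloor$, $\ S_{(j)}\leftarrow\mathrm{div}(g_jh_j)$.
>
> Every vector $Pc$ is stored together with $[c]_{2^w}$. The coefficients of $S_{(j)}$ form $W_{(j)}$.

Each pass of step 4 multiplies by $\mu$ the component of $v$ orthogonal to the earlier columns. The remaining component stays below $n\beta$, a bound that does not grow with $j$. One column may need order $n$ passes, but all columns together need fewer than $3n$.

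### 3.2 Direct and augmented ERCholeskyQR

> **Algorithm 2** (ERCholeskyQR)
>
> **Input:** $X$, $\Theta$, $p$, a tolerance $0<\eta\le\frac12$, and a word length $w$.
>
> **Output:** a well-conditioned integer matrix $Y$ and its sketch $S$.
>
> 1. $P\leftarrow\Theta X$ and $\lambda\leftarrow\lceil n^{3/2}\beta/\eta\rceil$, with $\beta$ as in Algorithm 1.
> 2. Obtain $S$ and $[W]_{2^w}$ from Algorithm 1.
> 3. $Y\leftarrow\big[X\,[W]_{2^w}\big]_{2^w}$.

Step 3 is a triangular product in two's complement arithmetic, with overflow ignored. When the rows of $X$ are distributed, one global summation suffices, as in RCholeskyQR. For $\eta=\frac18$ we may take any $w\ge b+\frac32\log_2n+7$. For example, 64-bit words suffice for every full-rank $2^{20}\times1000$ matrix of signed 32-bit integers.

To approximate $Q$ and $R$ themselves, we append a Cholesky QR. Let $\tau_j$ be the number of passes spent on column $j$. We will see that
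$$W_{jj}=\mathrm{round}(g_j\mu^{\tau_j}/M).\tag{3.2}$$

> **Algorithm 3** (ERCholeskyQR2)
>
> 1. Run Algorithm 2 with $\eta=\frac18$. Form $Y^TY$, $S^TS$ and $S^TP$ exactly.
>
> In floating-point arithmetic:
>
> 2. $C\leftarrow\mathrm{chol}(Y^TY)$ and $Q\leftarrow YC^{-1}$.
> 3. Solve $(S^TS)D=S^TP$ by Cholesky factorization, and set $R\leftarrow C\,\mathrm{triu}(D)$.
> 4. Replace $R_{jj}$ by $C_{jj}/W_{jj}$, using (3.2).

The three large products take $3mn^2$ operations to leading order, as in RCholeskyQR2 of [1].

### 3.3 Reduced and rank-revealing ERCholeskyQR

Suppose only $LY$ is wanted, for a small integer extractor $L$. We form $LX$ together with $P$ and multiply it by $W$ in modular arithmetic. This reads $X$ once. It also removes the error of order $u\kappa$ from the bound for the reduced factorization in [1, Theorem 5.4].

If $X$ may be rank-deficient, we first eliminate $P$ modulo $p$ from left to right and keep only the pivot columns. No truncation tolerance is involved.

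## 4. Graded randomized Cholesky QR

Algorithm 1 makes order $n$ passes one after another, which prevents the use of fast matrix multiplication. To remove this obstacle, we use the fact that an integer matrix has few very small singular values.

Put $\ell=b+t+\lceil\log_2(2m)\rceil$ and $\gamma=30n$. Draw $\Omega\in\mathbb Z^{n\times m}$ and $U,G\in\mathbb Z^{n\times n}$ with independent entries uniform on $\{1,\dots,\gamma\}$. Let $\rho=\lfloor\log_2n\rfloor+1$ and $d_i=\lfloor n/2^i\rfloor$, and define
$$A=\Omega X,\qquad Z=XA^{-1},\qquad A_i=A+U_{(1:d_i)}G_{(1:d_i)}^T\quad(0\le i\le\rho).$$
Then $A_\rho=A$. Let $U_i$ and $G_i$ consist of columns $d_i+1,\dots,d_{i-1}$ of $U$ and $G$. We obtain
$$X=ZA_0T_1\cdots T_\rho,\qquad T_i=A_{i-1}^{-1}A_i=I+F_iG_i^T,\qquad F_i=-A_{i-1}^{-1}U_i. \tag{4.1}$$

The factor $T_i$ is an update of rank $O(n/2^i)$, and it will need $O(2^i\ell)$ bits of precision. We orthogonalize the factors from right to left.

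> **Algorithm 4** (GRCholeskyQR)
>
> 1. Form $A$ and the $A_i$ exactly, and $Z$ to $O(\ell)$ bits. Set $V\leftarrow I$.
>
> For $i=\rho,\dots,1$, with $O(2^i\ell)$ bits:
>
> 2. Compute $F_i$, $V^TF_i$ and $V^TG_i$.
> 3. Factor $I+(V^TF_i)(V^TG_i)^T=Q_iR_i$ by Cholesky QR, keeping $Q_i$ in compressed form and only the diagonal of $R_i$. Set $V\leftarrow VQ_i$, stored as a product.
>
> With $O(\ell)$ bits:
>
> 4. Factor $ZA_0V=QR_0$ by Cholesky QR.
> 5. Set $R\leftarrow\mathrm{triu}(Q^TX)$, and replace its diagonal by the product of the diagonals of $R_0,\dots,R_\rho$.

Lemmas 5.7 and 5.8 give the implementation of steps 1–3.

## 5. Stability analysis

### 5.1 Exactness of ERCholeskyQR

**Proposition 5.1.** *Consider Algorithm 1 with $\lambda>n\beta$, and let $P=\bar Q\bar R$ be the exact QR factorization. Then $W$ is an upper triangular integer matrix with positive diagonal given by (3.2), and*
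$$\|S_{(j)}-\lambda\bar Q_{(j)}\|\le n\beta,\qquad \sum_{j=1}^n\tau_j<3n .$$
*The algorithm takes $O(kn^2)$ operations on integers of $O(w+\log(k\mu p))$ bits.*

*Proof.* Put $\Delta=n\beta$, so that $\mu\ge8n\Delta$. Let $\Pi_j$ be the orthogonal projector onto $\mathrm{range}(P_{(1:j)})$. We prove by induction that, after $\tau$ passes on column $j$,
$$v=Pc,\quad c\in\mathbb Z^n,\quad c_j=\mu^\tau,\quad c_i=0\ (i>j),\quad\|\Pi_{j-1}v\|\le\Delta, \tag{5.1}$$
and that $\mu^2\le\|h_j\|\le2\mu^3$. The initial vector satisfies (5.1).

Let $H$ have columns $h_i/\|h_i\|$ for $i<j$. By induction they form a basis of $\mathrm{range}(P_{(1:j-1)})$, and each off-diagonal entry of $H^TH$ is at most $\Delta/\mu^2$ in modulus. Therefore
$$\|\Pi_{j-1}-HH^T\|=\|I-H^TH\|\le n\Delta/\mu^2\le1/(8\mu).$$
Since $H^Tv=H^T\Pi_{j-1}v$, it follows that
$$\mu\|\Pi_{j-1}v-HH^Tv\|\le\Delta/8 .$$
The rounding of the $z_i$ gives
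$$\Big\|M^{-1}\sum_{i<j}z_ih_i-\mu HH^Tv\Big\|\le n\mu^3/M\le\tfrac18 .$$

By (3.1), the vector subtracted in step 4 is an integer combination of the first $j-1$ columns of $P$, and $\mathrm{div}$ contributes a further error of at most $\Delta/2$. The new vector thus satisfies
$$\|\Pi_{j-1}v\|\le\Delta/8+1/8+\Delta/2\le\Delta,$$
which proves (5.1).

The component of $v$ along $\bar Q_{(j)}$ is $\mu^\tau\bar R_{jj}$, so the loop terminates. It runs at least once, because $\beta<\mu^2$. Before its last pass we have $\|v\|<\mu^2$, and hence
$$\mu^{\tau_j-1}\bar R_{jj}<\mu^2. \tag{5.2}$$
This yields $\|h_j\|\le\mu^3+\Delta\le2\mu^3$ and completes the induction.

Now $\prod_j\bar R_{jj}^2=\det(P^TP)$ is a positive integer. Multiplying the inequalities (5.2) gives $\sum_j(\tau_j-1)<2n$.

Next consider step 5. The vector $g_jh_j/M$ is within $2/\mu\le\frac14$ of $\lambda h_j/\|h_j\|$. The angle between $h_j$ and $\bar Q_{(j)}$ is acute, with sine at most $\Delta/\mu^2$. Hence
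$$\lambda\,\big\|h_j/\|h_j\|-\bar Q_{(j)}\big\|\le\sqrt2\,\lambda\Delta/\mu^2\le\tfrac14 .$$
With (3.1), we get $\|S_{(j)}-\lambda\bar Q_{(j)}\|\le\frac12+\frac\Delta2\le\Delta$. Triangularity and (3.2) follow from (3.1) and (5.1). Moreover,
$$W_{jj}\bar R_{jj}=\bar Q_{(j)}^TS_{(j)}\ge\lambda-\Delta>0.$$

Computing $K$ takes $O(kn^2)$ operations. Each pass, and each execution of step 5, takes $O(kn)$. Apart from the residues modulo $2^w$, all integers are bounded by a fixed power of $k\mu p$. ∎

**Theorem 5.2.** *Let $\Theta$ be an $\varepsilon$-embedding for $X$ with scale $\alpha$ and $\varepsilon\le\frac12$, and let $\Theta X$ have rank $n$ modulo $p$. Consider Algorithm 2 with*
$$w\ge b+\tfrac32\log_2n+\log_2\tfrac1\eta+4 .$$
*Then $Y=XW$ and $S=\Theta Y$ hold over the integers. Furthermore,*
$$\mathrm{range}(Y_{(1:j)})=\mathrm{range}(X_{(1:j)})\quad(1\le j\le n),\qquad \mathrm{cond}(Y)\le\frac{1+\eta}{1-\eta}\sqrt{\frac{1+\varepsilon}{1-\varepsilon}} .$$
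*Besides the sketching, the cost is $mn^2+O(mn)$ operations modulo $2^w$ and $O(kn^2)$ operations on integers of $O(w+\log(k\alpha p))$ bits.*

By Section 2, the two hypotheses can be met with probability at least $1-2\delta$.

*Proof.* Proposition 5.1 gives $\|S-\lambda\bar Q\|\le n^{3/2}\beta\le\eta\lambda$. Since $S=\Theta XW$, the singular values of $XW$ lie in
$$\frac\lambda\alpha\left[\frac{1-\eta}{\sqrt{1+\varepsilon}},\ \frac{1+\eta}{\sqrt{1-\varepsilon}}\right].$$
We have $\beta\le\sqrt{3/2}\,\alpha2^b+1\le1.73\,\alpha2^b$ and $\lambda\le1.5\,n^{3/2}\beta/\eta$. Consequently,
$$\|XW\|\le1.5\cdot\sqrt2\cdot1.5\cdot1.73\;n^{3/2}2^b/\eta<2^{w-1}. \tag{5.3}$$
Every entry of $XW$ therefore equals its own residue modulo $2^w$, and that residue is what step 3 computes. The other claims follow from Proposition 5.1. ∎

**Corollary 5.3.**

*(a) Under the same hypotheses, let $L$ be an integer matrix with row norms at most $2^a$, where $a\ge0$ is an integer. Then $LY=[(LX)[W]_{2^{w+a}}]_{2^{w+a}}$.*

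*(b) Let $X$ have arbitrary rank $r\geq1$, let $\Theta$ be as above, and let the conclusion of Lemma 2.2 hold for $\Theta X$. Then the rank-revealing variant selects exactly the columns of $X$ that are independent of their predecessors. Theorem 5.2 applies to them with $n$ replaced by $r$.*

*Proof.* Part (a) follows from (5.3) and the Cauchy–Schwarz inequality. For (b), note that $\Theta$ is injective on $\mathrm{range}(X)$, so $X$ and $\Theta X$ have the same column dependencies. ∎

### 5.2 Forward error of ERCholeskyQR2

**Theorem 5.4.** *There is a polynomial $f(n)$ with the following property. Under the hypotheses of Theorem 5.2, if $u\le1/f(n)$, then the output of Algorithm 3 satisfies, for all $i$ and $j$,*
$$\begin{aligned}
\|\widehat Q_{(i,:)}-Q_{(i,:)}\|&\le f(n)\,u\,\|Q_{(i,:)}\|,\\
\|\widehat R_{(j)}-R_{(j)}\|&\le f(n)\,u\,\|X_{(j)}\|,\\
|\widehat R_{jj}-R_{jj}|&\le f(n)\,u\,R_{jj}.
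\end{aligned}$$
*Here $Q$ and $R$ are the exact factors of $X$.*

*Proof.* Write $\lesssim$ for an inequality up to a polynomial factor in $n$. We use the following standard facts for matrices of bounded condition number and $u\le 1/f(n)$ [22, Theorems 8.5, 10.3, 10.4, 10.7 and 10.8]:

- Cholesky factorization runs to completion and has normwise relative forward error $\lesssim u$.
- The same error bound holds for the solution of a positive definite system.
- Triangular substitution has relative backward error $\lesssim u$.

Rounding the exact integer inputs to floating point does not alter these bounds.

By Theorem 5.2, $Y=Q(RW)$. Thus the exact Cholesky factor of $Y^TY$ is $C=RW$, and $\mathrm{cond}(C)<2.3$. Each computed row satisfies
$$\widehat Q_{(i,:)}(C+\Delta C_i)=Q_{(i,:)}C+\Delta y_i,\qquad\|\Delta C_i\|\lesssim u\|C\|,\quad\|\Delta y_i\|\le u\|Q_{(i,:)}\|\|C\|.$$
This gives the first bound.

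Since $P=SW^{-1}$, the exact solution in step 3 is $D=W^{-1}$, and $R=CD$. As $\mathrm{cond}(S)\le9/7$, each column of $D$ is computed with relative error $\lesssim u$. Moreover, $\|D_{(j)}\|\le\|C^{-1}\|\|X_{(j)}\|$. This gives the second bound before step 4.

Finally, $R_{jj}=C_{jj}/W_{jj}$, and $C_{jj}\ge\sigma_{\min}(C)$ is known with relative error $\lesssim u$. The number $g_j\mu^{\tau_j}/M$ is evaluated with relative error $\lesssim u$, because $\tau_j<3n$. If it exceeds $1/u$, the rounding in (3.2) can be ignored. Otherwise (3.2) involves only integers of $O(\log(M/u))$ bits and is evaluated exactly. This proves the third bound and preserves the second. ∎

In particular, $\widehat R_{nn}\widehat Q_{(n)}$ approximates the least-squares residual of the last column against the others with relative error $\lesssim u$, however small that residual is.

### 5.3 Forward error of GRCholeskyQR

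Let $\omega>2$ be any valid exponent for matrix multiplication. In this subsection, $\widetilde O$ hides a factor $(m\ell)^{o(1)}$, costs are in bit operations, and $c$ denotes an arbitrary prescribed constant. We begin with a form of the logarithmic stability studied in [9].

**Lemma 5.5.** *Let $s\ge\log_2(2d)$. Consider a fixed formula made of sums, products, inverses and Cholesky factorizations of matrices of order $O(d)$. Suppose all operands, and the inverses of those inverted or factored, have norm $2^{O(s)}$. Then the formula is $2^{O(s)}$-Lipschitz within distance $2^{-O(s)}$ of its arguments. It can be evaluated with error $2^{-cs}$ at cost $\widetilde O(d^\omega s)$.*

*Proof.* It suffices to treat each operation. For $\Gamma=C^TC$, differentiation gives
$$\|dC\|_F\le\|C\|\|C^{-1}\|^2\|d\Gamma\|_F.$$
The other Lipschitz bounds are immediate.

Compute $C$ and $C^{-1}$ by recursion on the leading half of $\Gamma$ and on its Schur complement. Both have eigenvalues between the extreme eigenvalues of $\Gamma$. By the Lipschitz bounds, it is enough to make the recursive calls, and to round the Schur complement, with $O(s)$ more bits than are requested in the output. The depth is $O(\log d)$, so $O(s\log d)$ bits suffice throughout. General inverses follow from $B^{-1}=(B^TB)^{-1}B^T$. ∎

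**Lemma 5.6.** *Let $A\in\mathbb Z^{n\times n}$ be nonsingular with $\|A\|\le\beta$, and let $U,G$ be independent and uniform on $\{1,\dots,\gamma\}^{n\times d}$, where $0\le d\le n$. With probability at least $1-2d/\gamma$,*
$$\|(A+UG^T)^{-1}\|\le\beta^{n/(d+1)}(2n\gamma\beta)^{O(1)}.$$

*Proof.* Put $\sigma=\beta^{-n/(d+1)}$. Since $|\det A|\ge1$, at most $d$ singular values of $A$ are smaller than $\sigma$. Let $V_0$ contain the right singular vectors of the $d$ smallest ones. By Lemma 2.3, $\sigma_{\min}(V_0^TG)\ge1/(2n)$ except with probability $d/\gamma$. Fix such a $G$.

If $G^Tx=0$, write $x=V_0y+x'$ with $V_0^Tx'=0$. Then $\|y\|\le2n\|G\|\|x'\|$ and $\|Ax\|\ge\sigma\|x'\|$. Hence
$$\|x\|\le(1+2n\|G\|)\,\sigma^{-1}\|Ax\|\qquad\text{whenever }G^Tx=0. \tag{5.4}$$

Let $\Pi$ be an orthonormal basis of the orthogonal complement of $A\ker(G^T)$. Put $J=G(G^TG)^{-1}$, so that $\|J\|\le2n$. By Lemma 2.3 again, $\sigma_{\min}(\Pi^T(AJ+U))\ge1/(2n)$ except with probability $d/\gamma$.

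Every vector has the form $x+Jy$ with $G^Tx=0$. Its image under $A+UG^T$ is
$$z=Ax+(AJ+U)y.$$
Multiplication by $\Pi^T$ gives $\|y\|\le2n\|z\|$. Thus $\|Ax\|\le(1+2n\|AJ+U\|)\|z\|$. Now apply (5.4) and $\|U\|,\|G\|\le n\gamma$. ∎

We use two results from [16]. For a nonsingular $A\in\mathbb Z^{n\times n}$ with $O(\ell)$-bit entries, each of the following has a Las Vegas algorithm of expected cost $\widetilde O(n^\omega\ell)$.

1. **Outer product formula** [16, Section 9]. Compute integer vectors $x_i,y_i$ and positive integers $a_i$, with $\prod_{i=1}^na_i=|\det A|$, such that $A^{-1}-\sum_ix_iy_i^T/a_i$ is an integer matrix.
2. **Linear system solving** [16, Section 3]. Given $B\in\mathbb Z^{n\times d}$ with $d\le n$ and $O(n\ell/d)$-bit entries, compute $A^{-1}B$ modulo a number coprime to $\det A$ that exceeds any prescribed bound $2^{O(n\ell/d)}$.

In the second result, if the entries of $A$ are shorter than $\ell$ bits, first multiply $A$ and $B$ by $2^\ell$.

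**Lemma 5.7.** *For such an $A$, each of the following tasks has expected cost $\widetilde O(n^\omega\ell)$.*

*(a) Given an integer $\nu$ of $O(n\ell)$ bits, find $\Phi\in[0,1)^{n\times n}$ with $O(\ell)$-bit entries such that $\nu A^{-1}=W+\Phi+E$, where $W$ is integral and $\|E\|\le2^{-c\ell}$.*

*(b) Given $U\in\mathbb Z^{n\times d}$ with $d\le n$ and $O(\ell)$-bit entries, and given $\ell\le s=O(n\ell/d)$ with $\|A^{-1}\|\le2^s$, find $A^{-1}U$ with error $2^{-s}$.*

*Proof.* (a) In the outer product formula, replace $x_i$ by $\nu x_i$ and reduce both $x_i$ and $y_i$ modulo $a_i$. Expand $y_i=\sum_e2^{e\ell}y_{i,e}$ in base $2^\ell$. There are $O(n)$ digit vectors in total, since $\sum_i\log_2a_i=O(n\ell)$. Modulo integer matrices,
$$\nu A^{-1}\equiv\sum_{i,e}\mathrm{frac}(2^{e\ell}x_i/a_i)\,y_{i,e}^T .$$
It suffices to know each fractional part to $O(\ell)$ bits. For fixed $i$, all of them can be read from one binary expansion of $x_i/a_i$, of length $\log_2a_i+O(\ell)$. The sum is then a product of an $n\times O(n)$ and an $O(n)\times n$ matrix with $O(\ell)$-bit entries.

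(b) Apply (a) with $\nu=2^{s+O(\ell)}$ and $\|AE\|<\frac12$. The integer matrix $\nu I-AW=A\Phi+AE$ equals $\mathrm{round}(A\Phi)$. Hence
$$WU=A^{-1}\big(\nu U-\mathrm{round}(A\Phi)U\big).$$
Both $WU$ and the right-hand side of this system are integer matrices with $O(s)$-bit entries. The modular solver therefore recovers $WU$ exactly. Finally, $A^{-1}U-WU/\nu=(\Phi+E)U/\nu$, which has norm at most $2^{-s}$ for a suitable $\nu$. ∎

The next lemma represents an orthogonal factor by generators of bounded norm. This lets us compute the factor once in high precision and apply it later in low precision.

**Lemma 5.8.** *Let $T=I+FG^T=QR$, where $F,G\in\mathbb R^{n\times d}$ have $O(s)$-bit entries, $d\le n$, and $s\ge\log_2(2n)$. Suppose $\|F\|,\|G\|,\|T^{-1}\|\le2^s$. At cost $\widetilde O(nd^{\omega-1}s)$ one can compute:*

- *the diagonal of $R$, with relative error $2^{-cs}$;*
- *a representation with which $Q^T$ can be applied to any $n\times d'$ matrix, $d'\ge d$, with normwise relative error $2^{-s'}$ at cost $\widetilde O(nd'^{\,\omega-1}s')$, for any $\log_2(2n)\le s'\le cs$.*

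*Proof.* We have $T^TT=I+NBN^T$, where
$$N=[F,\ G],\qquad B=\begin{bmatrix}0&I\\I&F^TF\end{bmatrix}.$$
Split the indices into consecutive blocks of length $d$, the last one possibly shorter. For a block $\mathcal I$, let $\mathcal J$ be the set of preceding indices. Subscripts on $N$, $F$ and $G$ select rows. All matrices $N_{\mathcal J}^TN_{\mathcal J}$ are obtained as prefix sums. Define
$$B_{\mathcal I}=(I+BN_{\mathcal J}^TN_{\mathcal J})^{-1}B .$$
The inverse here equals $I-BN_{\mathcal J}^T\,((T^TT)_{\mathcal{JJ}})^{-1}N_{\mathcal J}$, and so has norm $2^{O(s)}$.

Block elimination gives
$$R_{\mathcal{II}}=\mathrm{chol}(I+N_{\mathcal I}B_{\mathcal I}N_{\mathcal I}^T),\qquad (R^{-1})_{\mathcal{JI}}=-N_{\mathcal J}D_{\mathcal I},\qquad D_{\mathcal I}=B_{\mathcal I}N_{\mathcal I}^TR_{\mathcal{II}}^{-1}.$$
The block column $\mathcal I$ of $G^TR^{-1}$ is
$$D'_{\mathcal I}=G_{\mathcal I}^TR_{\mathcal{II}}^{-1}-(G_{\mathcal J}^TN_{\mathcal J})D_{\mathcal I}.$$
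Since $Q=R^{-1}+FG^TR^{-1}$, its blocks are
$$Q_{\mathcal K\mathcal I}=\begin{cases}
F_{\mathcal K}D'_{\mathcal I}-N_{\mathcal K}D_{\mathcal I},&\mathcal K\text{ before }\mathcal I,\\
F_{\mathcal I}D'_{\mathcal I}+R_{\mathcal{II}}^{-1},&\mathcal K=\mathcal I,\\
F_{\mathcal K}D'_{\mathcal I},&\mathcal K\text{ after }\mathcal I.
\end{cases}$$
Lemma 5.5 evaluates $R_{\mathcal{II}}$, $D_{\mathcal I}$, $D'_{\mathcal I}$ and $Q_{\mathcal{II}}$ at cost $\widetilde O(d^\omega s)$ per block. The diagonal entries of $R$ are at least $2^{-s}$, which gives the first claim.

Repeated bisection of the list of blocks divides the off-diagonal part of $Q$ into $O(\log n)$ levels of rectangles. By the formula above, and because $F$ is part of $N$, each rectangle is a product $C_1C_2^T$. The factors have at most $2d$ columns and norm $2^{O(s)}$. Also $\|C_1C_2^T\|\le1$, since $Q$ is orthogonal.

Choose $\xi=2^{-O(s)}$ with $\xi\|C_2\|\le1$, and put $C_3=\mathrm{chol}(C_1^TC_1+\xi^2I)$. Replace the two factors by $C_1C_3^{-1}$ and $C_2C_3^T$. Their product is unchanged, and
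$$\|C_1C_3^{-1}\|\le1,\qquad\|C_2C_3^T\|^2\le\|C_1C_2^T\|^2+\xi^2\|C_2\|^2\le2 .$$
This rescaling costs $\widetilde O(nd^{\omega-1}s)$ per level. The new factors and the diagonal blocks can be truncated to $s'+O(\log n)$ bits with total error at most $2^{-s'-1}$. Applying one level to $d'$ columns takes $O(nd'/d^2)$ products of order $d$, which is within the claimed cost. ∎

**Theorem 5.9.** *Let $X\in\mathbb Z^{m\times n}$ have rank $n$ and column norms at most $2^b$, and let $t\ge1$. Algorithm 4 can be implemented in $(mn^{\omega-1}(b+t))^{1+o(1)}$ bit operations so that, with probability at least $\frac23$,*
$$\|\widehat Q-Q\|\le2^{-t},\qquad\|\widehat R_{(j)}-R_{(j)}\|\le2^{-t}\|X_{(j)}\|,\qquad|\widehat R_{jj}-R_{jj}|\le2^{-t}R_{jj}$$
*for all $j$.*

*Proof.* **Conditioning.** Apply Lemma 2.3 to $Q^T\Omega^T$, and then Lemma 5.6 to each $A_i$. The total failure probability is at most $(n+2\sum_id_i)/\gamma\le\frac16$.

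Outside this event, $Z=Q(\Omega Q)^{-1}$ has singular values in $[1/(\gamma m),\,2m]$. Since $n/(d_i+1)<2^i$, we also have $\|A_i^{-1}\|\le2^{O(2^i\ell)}$. Choose $s_i=c_02^i\ell$, with an absolute constant $c_0\ge1$, so that the matrices $A_{i-1}^{\pm1}$, $A_i^{\pm1}$, $T_i^{-1}$, $F_i$ and $G_i$ have norm at most $2^{s_i}$.

**Step 1.** Apply Lemma 5.7(a) to $8mA$ with $\nu=1$. Then
$$X\Phi=\frac Z{8m}-XE-XW.$$
The last term is integral, and the entries of $Z/(8m)-XE$ have modulus less than $\frac12$. Thus
$$8m\big(X\Phi-\mathrm{round}(X\Phi)\big)=Z-8mXE,$$
which gives $Z$ to any accuracy $2^{-c\ell}$.

**Steps 2 and 3.** Let $\widehat F_i$ and $\widehat G_i$ be the computed approximations of $V^TF_i$ and $V^TG_i$. For the analysis, let $Q_iR_i$ be the *exact* QR factorization of $I+\widehat F_i\widehat G_i^T$. Define
$$V_{\rho+1}=I,\qquad V_i=V_{i+1}Q_i,\qquad\widehat T_i=V_{i+1}(I+\widehat F_i\widehat G_i^T)V_{i+1}^T .$$
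The $V_i$ are exactly orthogonal, and $\widehat T_iV_{i+1}=V_iR_i$. Therefore
$$\widehat T_1\cdots\widehat T_\rho=V_1R_1\cdots R_\rho. \tag{5.5}$$

Fix a large constant $c_1$. Lemma 5.7(b) provides $F_i$ to $O(s_i)$ bits, because $d_{i-1}s_i=O(n\ell)$. By Lemma 5.8, the factors $Q_{i'}$ with $i'>i$ can be applied with that accuracy. We may thus ensure
$$\|\widehat T_i-T_i\|\le2^{-c_1s_i}.$$
In particular, Lemma 5.8 applies at stage $i$ with $d=d_{i-1}$, after padding with zero columns. The expected cost of the stage is
$$\widetilde O\big(n^\omega\ell+nd_{i-1}^{\omega-1}s_i\big)=\widetilde O(n^\omega\ell).$$

**Propagation of the errors.** We have
$$A_{i-1}\widehat T_i=(I+E_i)A_i,\qquad E_i=A_{i-1}(\widehat T_i-T_i)A_i^{-1},\qquad\|E_i\|\le2^{-(c_1-2)s_i}.$$
Hence $A_0\widehat T_1\cdots\widehat T_\rho=(I+E_*)A$, where $I+E_*=(I+E_1)\cdots(I+E_\rho)$ and $\|E_*\|\le2^{-(c_1-3)s_1}$.

All errors have now been moved to the left of $A$, where its conditioning cannot amplify them. By (5.5) and $A=\Omega QR$,
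$$ZA_0V_1\,R_1\cdots R_\rho=Z(I+E_*)A=(Q+ZE_*\Omega Q)\,R. \tag{5.6}$$
Since $\|Z\|\|\Omega\|\le2^{O(\ell)}$, the perturbation $ZE_*\Omega Q$ has norm at most $2^{-c\ell}$ for a suitable $c_1$. By the Lipschitz bound for Cholesky factors, we can arrange that
$$Q+ZE_*\Omega Q=Q'R',\qquad\|Q'-Q\|\le2^{-3\ell},\qquad\|R'-I\|\le2^{-3\ell},$$
where $Q'R'$ is a QR factorization. Uniqueness of the QR factorization in (5.6) gives
$$ZA_0V_1=Q'R_0,\qquad R_0R_1\cdots R_\rho=R'R .$$

**Steps 4 and 5.** The singular values of $ZA_0V_1$ lie between $2^{-O(\ell)}$ and $2^{O(\ell)}$. Form $V_1$ to $O(\ell)$ bits using Lemma 5.8. Cholesky QR with Lemma 5.5 then gives $Q'$ with error $2^{-3\ell}$, and the diagonal of $R_0$ with the same relative error. The diagonals of the other $R_i$ are known to this relative accuracy as well. Their product approximates the diagonal of $R'R$, and hence that of $R$. The remaining bound follows from $R=Q^TX$.

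The products with $m$ rows or columns cost $\widetilde O(mn^{\omega-1}\ell)$ in total. Stopping the computation at six times the bound on its expected cost adds at most $\frac16$ to the failure probability. ∎

The exact factors are unique. The failure probability can therefore be reduced to $\delta$ by making $O(\log\frac1\delta)$ runs with a slightly larger $t$, and selecting an output that is close to a majority of them.

## 6. Conclusion

For a stored matrix, the condition number need not govern the cost or the accuracy of QR factorization. ERCholeskyQR keeps the single reduction and the $mn^2$ dominant operations of RCholeskyQR. It returns the exact nested column spaces, using words only $O(\log n)$ bits longer than the data. Its augmented version and GRCholeskyQR approximate the true factors, and the latter does so in nearly matrix multiplication time.

These guarantees concern $X$ as stored, and do not reduce the sensitivity of its factors to noise in the data. The parameter $b$ grows with the spread of exponents within a column, so severely row-scaled floating-point matrices still need long words. We have run no numerical experiments, and Algorithm 4 is intended as a complexity result. The practical speed of Algorithms 2 and 3 on integer hardware remains to be measured.
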